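# Sharp stability for the source function in a parabolic equation from partial boundary measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $F$ in $a(x)u_t-\Delta u=F(x)G(x,t)$, with zero initial and Neumann data in a smooth bounded domain, from the values of $u$ on an arbitrary open part of the boundary over an arbitrary time interval. The known factor $G$ is Lipschitz in $x$, is bounded away from zero at $t=0$, and has $k$-th time derivatives of size at most $M(2k)!\rho^{-2k}$. For large $\rho$, and in particular for $G$ analytic in time, we prove conditional logarithmic stability. For every $\rho>0$ we prove conditional stability with a logarithm iterated $O(1+1/\rho)$ times. The estimates hold for constrained Tikhonov minimizers uniformly in the regularization parameter. When $a\equiv1$ on some ball, examples show that the logarithmic exponents are optimal and that the number of iterations must be of order $1/\rho$, even with data on the whole boundary.

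## 1. Introduction

A heat source inside a body must often be inferred from temperatures recorded on a small part of its surface. This problem is ill-posed, and the accuracy of any reconstruction is limited by its modulus of continuity. This paper studies that modulus when the known factor of the source depends on both space and time.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected domain with $C^\infty$ boundary, and let $a\in C^2(\overline\Omega)$ be positive. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let $T>0$. Consider

$$
\begin{cases}
a(x)u_t-\Delta u=F(x)G(x,t)&\text{in }\Omega\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega,\\
\partial_\nu u=0&\text{on }\partial\Omega\times(0,T).
\end{cases}\tag{1.1}
$$

The unknown is $F$, and the measurement is $\mathcal TF:=u|_{\Gamma_T}$, where $\Gamma_T=\Gamma\times(0,T)$.

Sharma, Beilina and Sakthivel [1] treat this problem by minimizing a Tikhonov functional with parameter $\gamma>0$. Their Theorem 2.8 bounds the distance between two minimizers by $C/\gamma$ times the distance between the data, provided $T$ is small in terms of $\gamma$. The bound degenerates as $\gamma\to0$, so it does not measure how well the data determine $F$.

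For the unregularized problem with $G=G(t)$, a Volterra equation reduces the question to the recovery of an initial state. Logarithmic estimates are known in that case [6, 14]; see also [9] for initial states, and [20] for recent work with thin observation sets. For general $G$, the Bukhgeim–Klibanov method [4] gives Lipschitz stability if a snapshot $u(\cdot,t_0)$ with $0<t_0<T$ is also measured [11]. In (1.1) the state is known only at $t_0=0$.

The closest works for $t_0=0$ concern uniqueness of a potential. Klibanov [15] and Imanuvilov and Yamamoto [12] pass to a hyperbolic equation, under geometric conditions on the observation set. In [13] an elliptic equation is used for very smooth initial values. Stability at $t_0=0$ is described as open in [12], and [16] notes that the hyperbolic reduction gives no useful estimate. We know of no earlier stability estimate for (1.1) with a general non-separable analytic $G$ and an arbitrary $\Gamma$.

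We work under Assumption 1 below. It requires $G$ to be Lipschitz in $x$, bounded away from zero at $t=0$, and of Gevrey class 2 in time with a radius $\rho$. The contributions are as follows.

- If $\rho\ge\rho_*(\Omega,a,\Gamma)$, then $L^2$-bounded sources are recovered in $H^1(\Omega)^*$ with modulus $|\log\delta|^{-1}$, where $\delta$ is the data error. Sources bounded in $H^s$ are recovered in $L^2$ with modulus $|\log\delta|^{-s}$ (Theorem 2.5).
- For every $\rho>0$, the same holds with the logarithm iterated at most $\kappa(1+1/\rho)$ times, where $\kappa=\kappa(\Omega,a,\Gamma)$ (Theorem 2.5).
- The minimizers over the admissible set of [1] are stable in $H^1(\Omega)^*$ for every $T$, uniformly in $\gamma\ge0$, and they converge to the true source at an explicit rate (Corollary 2.6).
- If $a\equiv1$ on a ball, the exponents $1$ and $s$ cannot be improved (Theorem 3.2). Moreover, some smooth positive $G$ require at least $c/\rho-2$ logarithms (Theorem 3.3).

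Several ingredients are classical. The extra elliptic variable comes from [18, 19] and was used for inverse problems in [13]. The absorption of a trace in a Carleman estimate is the idea of [4]. Doubling the domain is standard; see [5]. Rapid oscillation is a standard cause of instability; see [17]. Here these tools are combined with spectral filters that can be evaluated from time averages of the measurement.

Section 2 proves the stability estimates, Section 3 constructs the examples, and Section 4 concludes.

## 2. Mathematical Analysis of the Direct Problem and Inverse Problem

### 2.1. Function Spaces

Write $\|F\|_*=\|F\|_{H^1(\Omega)^*}$ and $\|\mathcal TF\|=\|\mathcal TF\|_{L^2(\Gamma_T)}$. Put

$$L_1(x)=\log(e+x),\qquad L_{m+1}=L_1\circ L_m,\qquad 1/L_m(\infty)=0.$$

Each $L_m$ is increasing and at least $1$ on $[0,\infty)$, and

$$L_m(xy)\le L_m(x)+L_m(y).\tag{2.1}$$

In particular, a constant factor in the argument changes $L_m$ by at most a constant factor.

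**Assumption 1.** $G\in C^\infty([0,T];W^{1,\infty}(\Omega))$, and there are $g_0,M,\rho>0$ such that

$$|G(x,0)|\ge g_0,\qquad \|\partial_t^kG(\cdot,t)\|_{W^{1,\infty}(\Omega)}\le M(2k)!\,\rho^{-2k}\quad(k\ge0,\ 0\le t\le T).$$

If $t\mapsto G(\cdot,t)\in W^{1,\infty}(\Omega)$ is analytic on $[0,T]$, or Gevrey of order less than 2, the derivative bounds hold for every $\rho$.

Assumption 1 is in force throughout this section. Constants $C$ may depend on $\Omega,a,\Gamma,T,G,\rho$, but never on the unknown source or on the indices $k,n$.

### 2.2. Reduction to an Interior Observation

**Lemma 2.1.** *There are a closed connected smooth manifold $X$, a Lipschitz metric $g$, a positive Lipschitz function $a$ on $X$, and a nonempty open set $\omega\subset X$, all depending only on $\Omega,a,\Gamma$, with the following property. Put $A=-a^{-1}\Delta_g$. There is $R$ on $X\times[0,T]$ with*

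$$R(\cdot,0)=1,\qquad \|\partial_t^kR(\cdot,t)\|_{W^{1,\infty}(X)}\le C(2k)!\,\rho^{-2k}.$$

*To each $F\in L^2(\Omega)$ there corresponds $f\in L^2(X)$, vanishing in $\omega$, such that the solution of*

$$v'+Av=fR(t),\qquad v(0)=0\tag{2.2}$$

*satisfies*

$$\|F\|_*\le C\|f\|_{H^{-1}(X)},\qquad \|f\|_{L^2(X)}\le C\|F\|_{L^2(\Omega)},\qquad \|v\|_{L^2(\omega\times(0,T))}\le C\|\mathcal TF\|.$$

*Proof.* Set $f=G(\cdot,0)F/a$ and $R=G/G(\cdot,0)$. Push a small piece of $\Gamma$ outwards to obtain a smooth domain $\widetilde\Omega\supset\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial\widetilde\Omega$ and $\omega:=\widetilde\Omega\setminus\overline\Omega\neq\emptyset$. Extend $f$ by zero and $a$ as a positive Lipschitz function. Extend $R-1$ by a bounded linear extension operator for $W^{1,\infty}$.

Let $v$ solve $av_t-\Delta v=afR$ in $\widetilde\Omega$ with zero initial and Neumann data. Given $\psi\in L^2(\widetilde\Omega\times(0,T))$, let $\phi$ solve $-a\phi_t-\Delta\phi=\psi$ with zero final and Neumann data. Green's formula and the $L^2(0,T;H^2)$ estimate for $\phi$ give

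$$\Big|\int_0^T\!\!\int_{\widetilde\Omega}(v-1_\Omega u)\psi\Big|=\Big|\int_{\Gamma_T}u\,\partial_\nu\phi\Big|\le C\|\mathcal TF\|\,\|\psi\|_{L^2}.$$

This proves the bound on $\omega\times(0,T)$.

Let $X$ be the double of $\widetilde\Omega$, glued in boundary normal coordinates. The reflected metric and the even extensions of $a$ and $R$ are Lipschitz. By the Neumann condition, the even extensions of $v$ and $f$ satisfy (2.2). The bound for $\|F\|_*$ follows by extending $H^1(\Omega)$ test functions to $X$. ∎

The operator $A$ is nonnegative and self-adjoint in $L^2(X,a\,dv_g)$, whose norm we denote by $\|\cdot\|$. It has domain $H^2(X)$ and compact resolvent, and its kernel consists of the constants. For $\sigma\in\{-1,0,1,2\}$, the norm $\|f\|_\sigma=\|(1+A)^{\sigma/2}f\|$ is equivalent to that of $H^\sigma(X)$. Lipschitz functions are bounded multipliers on $H^{-1}(X)$, so (2.2) also makes sense for $f\in H^{-1}(X)$.

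### 2.3. Stability Analysis for the Direct Problem

We first split $v$ into a part that is Gevrey up to $t=0$ and a free solution.

**Lemma 2.2.** *Let $\sigma\in\{-1,0\}$ and $f\in H^\sigma(X)$. There is a solution $p$ of $p'+Ap=fR$, depending linearly on $f$, such that*

$$\|p^{(k)}(t)\|_{\sigma+2}\le C(2k)!\,(5/\rho)^{2k}\|f\|_\sigma\qquad(k\ge0,\ 0\le t\le T).\tag{2.3}$$

*With $z=p(0)$ we have*

$$v(t)=p(t)-e^{-tA}z,\qquad f=p'(0)+Az.\tag{2.4}$$

*In particular, $\sup_t\|v(t)\|_1\le C\|f\|_{-1}$.*

*Proof.* We first extend $R$ to negative times, by a form of Borel's theorem. The $W^{1,\infty}(X)$-valued function

$$R^\sharp(y)=\sum_{k\ge0}(-1)^kR^{(k)}(0)\frac{y^{2k}}{(2k)!}$$

is holomorphic for $|y|<\rho$. Put $b=\rho/2$ and $\Phi_s(y)=(4\pi s)^{-1/2}e^{-y^2/4s}$, and define

$$R(-s)=\int_{-b}^b\Phi_s(y)R^\sharp(y)\,dy\qquad(s>0).$$

Since $\partial_s\Phi_s=\partial_y^2\Phi_s$, integration by parts gives

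$$\partial_s^k[R(-s)]=\int_{-b}^b\Phi_s\,\partial_y^{2k}R^\sharp\,dy+\sum_{j<2k}(-1)^j\big[\partial_y^{2k-1-j}\Phi_s\;\partial_y^jR^\sharp\big]_{-b}^b .$$

On the circles $|y\mp b|=b/2$ we have $\operatorname{Re}y^2\ge b^2/4$. Cauchy's estimates on discs of radius $b/2=\rho/4$ therefore give

$$\|\partial_y^jR^\sharp\|_{W^{1,\infty}}\le Cj!(4/\rho)^j\ \text{ on }[-b,b],\qquad |\partial_y^j\Phi_s(\pm b)|\le j!(4/\rho)^js^{-1/2}e^{-b^2/16s}.$$

Hence $\partial_s^k[R(-s)]$ is bounded by $C(2k)!(4/\rho)^{2k}$, and it tends to $(-1)^kR^{(k)}(0)$ as $s\to0$. So the extension is smooth on $(-\infty,T]$ and satisfies these bounds throughout.

Let $\Pi$ be the orthogonal projection onto the constants, and set

$$p(t)=\int_0^\infty e^{-sA}(I-\Pi)\big(fR(t-s)\big)\,ds+\int_0^t\Pi\big(fR(s)\big)\,ds .$$

Then $p'+Ap=fR$. The spectral gap of $A$ gives $\|p^{(k)}(t)\|_\sigma\le C(2k)!(4/\rho)^{2k}\|f\|_\sigma$. Now (2.3) follows from $Ap^{(k)}=fR^{(k)}-p^{(k+1)}$. The identities (2.4) follow from uniqueness for (2.2) and from $R(0)=1$. ∎

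Next we construct the filters. Fix $0<r\le\rho/10$ and put $k_0=\lceil4r^2/T\rceil$. For $k\ge k_0$ and $\lambda\ge0$, set

$$h=\frac{r^2}{k^2},\qquad \beta=\frac1h\int_h^{2h}e^{-s\lambda}\,ds,$$

$$q_k(\lambda)=(1-\beta)^k\beta^k,\qquad Q_k(\lambda)=\sum_{j<k}\binom{2k}{j}(1-\beta)^j\beta^{2k-j}.$$

The number $Q_k$ is the probability that a binomial variable with parameters $2k$ and $1-\beta$ is less than $k$. By Markov's inequality,

$$0\le1-Q_k(\lambda)\le\min\{1,\,2(1-\beta)\}\le\min\{1,\,4r^2\lambda/k^2\}.\tag{2.5}$$

Both $q_k$ and $Q_k$ are at most $4^k\beta^k\le4^ke^{-r^2\lambda/k}$. Since $8r\sqrt\lambda-r^2\lambda/k\le16k$, we obtain

$$\cosh(y\sqrt\lambda)\big(q_k(\lambda)+Q_k(\lambda)\big)\le2e^{18k}\qquad(|y|\le8r).\tag{2.6}$$

**Lemma 2.3.** *For every open $O\subset X$, every $f\in H^{-1}(X)$ and every $k\ge k_0$,*

$$\|q_k(A)z\|_{L^2(O)}+\|z-Q_k(A)z\|_{L^2(O)}\le C_r\,18^k\Big(\|v\|_{L^2(O\times(0,T))}+(10r/\rho)^{2k}\|f\|_{-1}\Big).$$

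*Proof.* For a function $\phi$ of time, put

$$S\phi(t)=\frac1h\int_h^{2h}\phi(t+s)\,ds,\qquad \ell_j\phi=\big((I-S)^jS^{2k-j}\phi\big)(0)\quad(0\le j\le2k).$$

The functionals $\ell_j$ involve only times in $[0,4kh]\subset[0,T]$. They satisfy $\sum_j\binom{2k}j\ell_j\phi=\phi(0)$. Applied to $e^{-tA}z=p-v$, they give $\big((1-\beta)^j\beta^{2k-j}\big)(A)z$. Therefore

$$q_k(A)z=\ell_kp-\ell_kv,\qquad z-Q_k(A)z=\sum_{j\ge k}\binom{2k}j\ell_jp+\sum_{j<k}\binom{2k}j\ell_jv .$$

For $j\le k$, the Cauchy–Schwarz inequality in one factor $S$ gives

$$\|\ell_jv\|_{L^2(O)}\le2^jh^{-1/2}\|v\|_{L^2(O\times(0,T))}.$$

For $j\ge k$, we use $\sup\|(I-S)\phi\|\le2h\sup\|\phi'\|$ in $k$ of the factors. With (2.3) and $(2k)!\le(2k)^{2k}$, this gives

$$\|\ell_jp\|\le2^{j-k}(2h)^k\sup_t\|p^{(k)}(t)\|\le C2^j(10r/\rho)^{2k}\|f\|_{-1}.$$

Finally, $\sum_j\binom{2k}j2^j=9^k$ and $h^{-1/2}\le2^k/r$. ∎

### 2.4. Local Propagation of Smallness

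Fix an auxiliary smooth metric on $X$, and let $B_s=B_s(x)$ denote its balls. Fix $x_0\in\omega$ and $r_0>0$ such that $B_{r_0}(x_0)\subset\omega$ and $8r_0$ is smaller than the injectivity radius. In normal coordinates at the centre of $B_s$, write

$$\mathbb B_s=\{(x,y)\in\mathbb R^{N}\times\mathbb R:\ |x|^2+y^2<s^2\},\qquad P=\partial_y^2-A.$$

Up to a positive Lipschitz factor, $P$ is an elliptic operator in divergence form with Lipschitz coefficients. We use three known estimates, for $0<r\le r_0$.

**(E) Elliptic Cauchy problem.** There is $\theta\in(0,1)$, independent of $r$ and of the centre, such that every solution $V\in H^1(\mathbb B_{8r})$ of $PV=0$ that is even in $y$ satisfies

$$\|V\|_{H^1(\mathbb B_{7r})}+\|\partial_y^2V\|_{H^1(\mathbb B_{7r})}\le C_r\|V(\cdot,0)\|_{L^2(B_r)}^{\theta}\|V\|_{L^2(\mathbb B_{8r})}^{1-\theta}.$$

This follows from [2, Theorems 1.7 and 5.1] and interior regularity, since $\partial_yV(\cdot,0)=0$ and $\partial_y$ commutes with $P$. The $H^{1/2}$ norm of the trace used in [2] is interpolated between its $L^2$ norm and its $H^1$ norm, and the latter is at most $C_r\|V\|_{L^2(\mathbb B_{8r})}$. The exponent is independent of $r$ because rescaling to unit size does not increase the Lipschitz constants.

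**(C) Carleman estimate** ([10, Theorem 8.3.1]; see [3] for Lipschitz coefficients). Let $\varphi=e^{-\mu(|x|^2+y^2)}$ with $\mu$ large and fixed. For all large $\tau$ and all $\Psi\in H^2$ supported in $\overline{\mathbb B}_{6r}\setminus\mathbb B_{r/4}$,

$$\tau^3\|e^{\tau\varphi}\Psi\|_{L^2}^2+\tau\|e^{\tau\varphi}\nabla\Psi\|_{L^2}^2\le C_r\|e^{\tau\varphi}P\Psi\|_{L^2}^2 .$$

**(H) Three cylinders.** There is $\theta'\in(0,1)$ such that, if $w_t+Aw=0$ in $B_{3r}\times(0,T)$ and $w(\cdot,0)=0$, then

$$\|w\|_{L^2(B_{2r}\times(0,T))}\le C_r\|w\|_{L^2(B_r\times(0,T))}^{\theta'}\|w\|_{L^2(B_{3r}\times(0,T))}^{1-\theta'}.$$

To obtain this, extend $w$ by zero to $t<0$ and apply the two-sphere one-cylinder inequality [8, Theorem 2(2)] at each time. Then integrate in time and use a finite chain of balls.

Define $c_0$ by $e^{18}(10c_0)^{2\theta}=1/2$. It depends only on $\Omega,a,\Gamma$, and $c_0<1/80$. The next lemma advances by a distance comparable to $\min\{1,\rho\}$ at the cost of one logarithm.

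**Lemma 2.4.** *Let $r=\min\{r_0,c_0\rho\}$, fix a centre, and let $\chi\in C_c^\infty(B_{4r})$. There are $C,\alpha>0$ such that, if*

$$\|f\|\le1,\qquad f=0\text{ in }B_r,\qquad \|v\|_{L^2(B_r\times(0,T))}\le\delta$$

*for some $\delta>0$, then $\|\chi f\|_{-1}\le CL_1(1/\delta)^{-\alpha}$.*

*Proof.* We may assume that $\delta$ is small. Put $n=\lfloor\frac{\theta}{18}\log(1/\delta)\rfloor>k_0$.

*Step 1: a bounded elliptic extension.* The function $V_k=\cosh(y\sqrt A)(Q_{k+1}-Q_k)(A)z$ is even in $y$ and solves $PV_k=0$. By (2.6) and Lemma 2.3,

$$\|V_k\|_{L^2(\mathbb B_{8r})}\le Ce^{18k},\qquad \|V_k(\cdot,0)\|_{L^2(B_r)}\le Ce^{18k}\big(\delta+(10c_0)^{2k}\big).$$

By (E) and the choice of $c_0$,

$$\|V_k\|_{H^1(\mathbb B_{7r})}+\|\partial_y^2V_k\|_{H^1(\mathbb B_{7r})}\le C\big(e^{18k}\delta^\theta+2^{-k}\big).$$

The sum of the right-hand sides over $k_0\le k<n$ is bounded independently of $\delta$. Define

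$$w=\sum_{k\ge0}(-1)^kp^{(k)}(0)\frac{y^{2k}}{(2k)!}-\cosh(y\sqrt A)Q_n(A)z,\qquad W=-\partial_y^2w.$$

By (2.3), the series converges in $H^2(X)$ for $|y|<\rho/5$, and $8r\le\rho/10$. Writing $Q_n$ as a telescoping sum, we get

$$\|w\|_{H^1(\mathbb B_{7r})}+\|W\|_{H^1(\mathbb B_{7r})}\le C.$$

From $p^{(k+1)}+Ap^{(k)}=fR^{(k)}$ and (2.4) we find

$$Pw=-fR^\sharp,\qquad PW=f\,\partial_y^2R^\sharp,\qquad W(\cdot,0)=f-\eta,$$

where $\eta=(I-Q_n(A))Az$. Since $\|Az\|\le C$, (2.5) gives

$$\|\eta\|_{-1}\le C/n,\qquad \|w(\cdot,0)\|=\|(I-Q_n(A))z\|\le C/n^2 .$$

In $\mathbb B_r$ we have $Pw=0$. Applying (E) with $r/8$ in place of $r$, we obtain $\|W\|_{H^1(\mathbb B_{r/2})}\le Cn^{-2\theta}$.

*Step 2: removing $\eta$.* Let $Z\in H_0^1(\mathbb B_{7r})$ solve $PZ=\eta\,\partial_y^2R^\sharp$. As $\partial_y^2R^\sharp$ is Lipschitz in $x$, uniformly for $|y|\le 7r$, we have $\|Z\|_{H^1}\le C/n$. Also $Z\in H^2_{\rm loc}$, because $\eta\in L^2$.

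The function $Y=W-Z$ satisfies $PY=W(\cdot,0)\,\partial_y^2R^\sharp$. Hence

$$|PY(x,y)|\le C\big(|Y(x,0)|+|Z(x,0)|\big).\tag{2.7}$$

By Step 1 and the trace theorem,

$$
\begin{aligned}
&\|Y\|_{H^1(\mathbb B_{7r})}+\|Y(\cdot,0)\|_{L^2(B_{7r})}\le C,\\
&\|Y\|_{H^1(\mathbb B_{r/2})}+\|Y(\cdot,0)\|_{L^2(B_{r/2})}+\|Z(\cdot,0)\|_{L^2(B_{7r})}\le Cn^{-\theta}.
\end{aligned}\tag{2.8}
$$

*Step 3: absorption.* Combining (C) with the inequality $\|\phi(\cdot,0)\|_{L^2}^2\le2\|\phi\|_{L^2}\|\partial_y\phi\|_{L^2}$ for $\phi=e^{\tau\varphi}\Psi$ gives

$$\tau\|(e^{\tau\varphi}\Psi)(\cdot,0)\|_{L^2}\le C\|e^{\tau\varphi}P\Psi\|_{L^2}.$$

Take $\Psi=\zeta Y$, where $\zeta$ is smooth, equals $1$ on $\mathbb B_{5r}\setminus\mathbb B_{r/2}$, and is supported in $\overline{\mathbb B}_{6r}\setminus\mathbb B_{r/4}$. Put

$$\varphi_j=e^{-\mu j^2r^2},\qquad J=\|(e^{\tau\varphi}Y)(\cdot,0)\|_{L^2(B_{5r}\setminus B_{r/2})}.$$

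By (2.8), the commutator $[P,\zeta]Y$ contributes at most $C(e^\tau n^{-\theta}+e^{\tau\varphi_5})$. For $\zeta PY$ we use (2.7), (2.8) and $\varphi(x,y)\le\varphi(x,0)\le1$, treating the regions $|x|<r/2$, $r/2\le|x|\le5r$ and $|x|>5r$ separately. The result is

$$\tau J\le C\big(J+e^\tau n^{-\theta}+e^{\tau\varphi_5}\big).$$

For large $\tau$ the term $CJ$ is absorbed, and so

$$\|Y(\cdot,0)\|_{L^2(B_{4r})}\le C\big(e^\tau n^{-\theta}+e^{-\tau(\varphi_4-\varphi_5)}\big).$$

With $\tau=\frac\theta2\log n$, the right-hand side is at most $Cn^{-\alpha}$, where $\alpha=\theta(\varphi_4-\varphi_5)/2$. Since $\chi f=\chi\,(Y+Z)(\cdot,0)+\chi\eta$, the lemma follows. ∎

### 2.5. Stability Analysis for the Inverse Problem

**Theorem 2.5.** *There are $\kappa,\rho_*>0$, depending only on $\Omega,a,\Gamma$, with the following property. Let $T>0$ and let $G$ satisfy Assumption 1. Then there is an integer $m$ with*

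$$1\le m\le\kappa(1+1/\rho),\qquad\text{and}\qquad m=1\ \text{ if }\rho\ge\rho_*,$$

*such that, for all $K>0$ and $s>0$,*

$$\|F\|_*\le\frac{CK}{L_m(K/\|\mathcal TF\|)}\qquad\text{whenever }\|F\|_{L^2(\Omega)}\le K,\tag{2.9}$$

$$\|F\|_{L^2(\Omega)}\le\frac{C_sK}{L_m(K/\|\mathcal TF\|)^{s}}\qquad\text{whenever }\|F\|_{H^s(\Omega)}\le K.\tag{2.10}$$

*The constants $C$ and $C_s$ are independent of $F$ and $K$.*

*Proof.* By Lemma 2.1 and homogeneity, (2.9) follows once we show that

$$\|f\|_{-1}\le C/L_m(1/\delta)\quad\text{if}\quad\|f\|\le1,\ \ f|_\omega=0,\ \ \|v\|_{L^2(\omega\times(0,T))}\le\delta.\tag{2.11}$$

We may assume $0<\delta\le1$.

*Step 1: arbitrary $\rho$.* Take $r$ as in Lemma 2.4 and put $l=\lceil\operatorname{diam}X/r\rceil$. Any point of $X$ is the end of a chain $x_0,\dots,x_l$ whose consecutive points are at distance at most $r$. Choose $\chi_j\in C_c^\infty(B_{4r}(x_j))$ with $0\le\chi_j\le1$ and $\chi_j=1$ on $B_{3r}(x_j)$.

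Put $f_0=f$ and $f_{j+1}=(1-\chi_j)f_j$, and let $v_j$ solve (2.2) with source $f_j$. Then $\|f_j\|\le1$ and $f_j=0$ in $B_r(x_j)$. With $L_0(x)=x$, we claim that there are $\alpha_j>0$ such that

$$\|v_j\|_{L^2(B_r(x_j)\times(0,T))}+\|f-f_j\|_{-1}\le CL_j(1/\delta)^{-\alpha_j}.\tag{2.12}$$

This is clear for $j=0$. If it holds for $j$, then Lemma 2.4 gives

$$\|\chi_jf_j\|_{-1}\le CL_{j+1}(1/\delta)^{-\alpha}$$

for some $\alpha>0$. By Lemma 2.2, $\sup_t\|v_{j+1}-v_j\|$ obeys the same bound. Hence $v_{j+1}$ is bounded by a negative power of $L_{j+1}(1/\delta)$ in $L^2(B_r(x_j)\times(0,T))$.

Now $v_{j+1}$ solves the homogeneous equation in $B_{3r}(x_j)\times(0,T)$ and is bounded there in $L^2$. So (H) gives a bound of the same kind on $B_{2r}(x_j)\supset B_r(x_{j+1})$. This proves (2.12) for $j+1$.

For $\psi\in C_c^\infty(B_r(x_l))$ we have $\psi f=\psi(f-f_l)$. A finite partition of unity therefore gives, for some $\alpha>0$,

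$$\|f\|_{-1}\le CL_l(1/\delta)^{-\alpha}\le C/L_{l+1}(1/\delta).$$

This is (2.11) with $m=l+1\le\kappa(1+1/\rho)$. In particular, if $f\in L^2(X)$ vanishes in $\omega$ and $v$ vanishes in $\omega\times(0,T)$, then $f=0$.

*Step 2: a spectral estimate for large $\rho$.* Apply (E) and the trace theorem along finitely many chains of balls. This gives $\theta_1\in(0,1)$, depending only on $\Omega,a,\Gamma$, such that even solutions of $PV=0$ on $X\times(-8r_0,8r_0)$ satisfy

$$\|V(\cdot,0)\|\le C\|V(\cdot,0)\|_{L^2(\omega)}^{\theta_1}\|V\|_{L^2(X\times(-8r_0,8r_0))}^{1-\theta_1}.\tag{2.13}$$

Define $\rho_*>10r_0$ by $e^{28}(10r_0/\rho_*)^{2\theta_1}=1/2$, and suppose $\rho\ge\rho_*$. We now use the filters with $r=r_0$.

Let $f\in H^{-1}(X)$ with $\|f\|_{-1}\le1$, and write $\delta(f)=\|v\|_{L^2(\omega\times(0,T))}$. Apply (2.13) to $V=\cosh(y\sqrt A)q_k(A)z$. By (2.6) and Lemma 2.3,

$$\|q_k(A)z\|\le Ce^{18k}\big(\delta(f)^{\theta_1}+(10r_0/\rho)^{2k\theta_1}\big).$$

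Let $E_k$ be the spectral projection of $A$ on $\{k\le r_0\sqrt\lambda<k+1\}$, and let $E_{<n}=\sum_{0\le k<n}E_k$. On this band $1\le h\lambda\le4$. So $e^{-8}\le\beta\le e^{-1}$, and hence $q_k\ge e^{-9k}$. It follows that

$$\|E_kAz\|\le Ck^2e^{9k}\|q_k(A)z\|\le C\big(e^{28k}\delta(f)^{\theta_1}+2^{-k}\big)\qquad(k\ge k_0).\tag{2.14}$$

If $f|_\omega=0$ and $\delta(f)=0$, then (2.14) shows that $Az\in L^2(X)$. Then $f=p'(0)+Az\in L^2(X)$, and Step 1 gives $f=0$. Thus the measurement is injective on $\{f\in H^{-1}(X):f|_\omega=0\}$.

*Step 3: one logarithm for $\rho\ge\rho_*$.* Let $f\in L^2(X)$ with $f|_\omega=0$ and $\|f\|_{-1}=1$. For $n\ge n_0\ge k_0$, write

$$f=E_{<n_0}f+(E_{<n}-E_{<n_0})\big(p'(0)+Az\big)+(I-E_{<n})f.$$

Using $\|p'(0)\|_1\le C$ and (2.14), we obtain

$$1\le\|E_{<n_0}f\|_{-1}+C\big(n_0^{-2}+2^{-n_0}\big)+Ce^{28n}\delta(f)^{\theta_1}+\frac{r_0\|f\|}{n}.\tag{2.15}$$

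Fix $n_0$ so that the second term is at most $1/4$.

There is $\delta_0>0$, independent of $f$, such that $\delta(f)\le\delta_0$ implies $\|E_{<n_0}f\|_{-1}\le1/4$. Otherwise, take a sequence of such $f$ with $\delta(f)\to0$ that violates this bound, and pass to a weak limit in $H^{-1}(X)$. The limit is nonzero because $E_{<n_0}$ has finite rank. It vanishes in $\omega$ and has zero measurement, which contradicts Step 2.

For $\delta(f)\le\delta_0$, take $n=\lfloor\frac{\theta_1}{56}\log(1/\delta(f))\rfloor$. After decreasing $\delta_0$, we have $n\ge n_0$, and the third term in (2.15) is at most $1/4$. Hence $n\le4r_0\|f\|$, and so $\log(1/\delta(f))\le C\|f\|$. The last inequality also holds for $\delta(f)>\delta_0$, because $\|f\|\ge1$. By homogeneity, every nonzero $f\in L^2(X)$ vanishing in $\omega$ satisfies

$$\|f\|_{-1}\le\exp\big(C\|f\|/\|f\|_{-1}\big)\,\delta(f).$$

Under the hypotheses of (2.11), put $\Lambda=1/\|f\|_{-1}\ge1$. Then $1/\delta\le\Lambda e^{C\Lambda}$, so $L_1(1/\delta)\le C\Lambda$. This is (2.11) with $m=1$.

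*Step 4: proof of (2.10).* We use the interpolation inequality

$$\|F\|_{L^2}^{1+1/s}\le C_s\|F\|_*\|F\|_{H^s}^{1/s}.$$

For $s\le1$ it follows from the spectral theorem for the Neumann Laplacian. For $s>1$ it follows from the case $s=1$ by interpolating $H^1$ between $L^2$ and $H^s$.

Let $F\ne0$ and put $\Lambda=(K/\|F\|_{L^2})^{1/s}\ge1$. Estimate (2.9), applied with the bound $\|F\|_{L^2}$, gives

$$L_m\big(\|F\|_{L^2}/\|\mathcal TF\|\big)\le C\|F\|_{L^2}/\|F\|_*\le C_s\Lambda .$$

By (2.1), $L_m(K/\|\mathcal TF\|)\le L_m(\Lambda^s)+C_s\Lambda\le C_s'\Lambda$. This is (2.10). ∎

We return to the minimization problem of [1]. We take the observation weight there to be surface measure on $\Gamma$, in accordance with the measurement in (1.1). Let $\mathcal F\subset L^2(\Omega)$ be nonempty, closed and convex, with $\|F\|_{L^2}\le K$ on $\mathcal F$; the admissible set of [1] is of this kind. For $F_0\in L^2(\Omega)$ and $\tilde u\in L^2(\Gamma_T)$, put

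$$J_\gamma(F;\tilde u)=\tfrac12\|\mathcal TF-\tilde u\|_{L^2(\Gamma_T)}^2+\tfrac\gamma2\|F-F_0\|_{L^2(\Omega)}^2 .$$

**Corollary 2.6.** *Let Assumption 1 hold, and let $m$ be as in Theorem 2.5. For every $T>0$ and $\gamma\ge0$, the functional $J_\gamma(\cdot\,;\tilde u)$ has a unique minimizer in $\mathcal F$. If $F_1,F_2$ are the minimizers for data with $\|\tilde u_1-\tilde u_2\|\le\varepsilon$, then*

$$\|F_1-F_2\|_*\le\frac{CK}{L_m(K/\varepsilon)},\qquad 2\sqrt\gamma\,\|F_1-F_2\|_{L^2}\le\varepsilon .\tag{2.16}$$

*If $F^\dagger\in\mathcal F$ and $\|\tilde u_1-\mathcal TF^\dagger\|\le\varepsilon$, then*

$$\|F_1-F^\dagger\|_*\le\frac{CK}{L_m\big(K/(\varepsilon+\sqrt\gamma\,\|F^\dagger-F_0\|_{L^2})\big)} .$$

*The constant $C$ does not depend on $\gamma$.*

*Proof.* Existence follows from weak compactness, and uniqueness from the injectivity of $\mathcal T$. The minimizers satisfy

$$\big(\mathcal TF_i-\tilde u_i,\mathcal T(F-F_i)\big)+\gamma\big(F_i-F_0,F-F_i\big)\ge0\qquad(F\in\mathcal F).$$

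Test each inequality with the other minimizer and add. With $\widehat F=F_1-F_2$, we get

$$\|\mathcal T\widehat F\|^2+\gamma\|\widehat F\|_{L^2}^2\le\varepsilon\|\mathcal T\widehat F\|.$$

Hence $\|\mathcal T\widehat F\|\le\varepsilon$ and $\gamma\|\widehat F\|_{L^2}^2\le\varepsilon^2/4$. Similarly, $J_\gamma(F_1;\tilde u_1)\le J_\gamma(F^\dagger;\tilde u_1)$ gives

$$\|\mathcal T(F_1-F^\dagger)\|\le2\varepsilon+\sqrt\gamma\,\|F^\dagger-F_0\|_{L^2}.$$

Now apply (2.9) to the two differences. ∎

**Remark 2.7.** The second inequality in (2.16) is classical [7]. It needs only $G\in L^2(0,T;L^\infty(\Omega))$, and it already removes the restriction on $T$ in [1]. The new assertions are those that are uniform in $\gamma$. They require some further hypothesis on $G$, since the class in [1] includes $G=0$.

**Remark 2.8.** Assumption 1 is needed only on an initial time interval, since the remaining data can be discarded. Also, suppose $G=G_0(x)G_1(x,t)$, where $G_0$ is merely bounded and $G_1$ satisfies Assumption 1. Then Theorem 2.5 applies to the unknown $G_0F$.

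## 3. Optimality of the Estimates

In this section we assume that $a\equiv1$ on a ball $B(0,D)$ whose closure lies in $\Omega$. We take $\Gamma=\partial\Omega$, so the examples also apply to every smaller observation set.

**Lemma 3.1.** *Let $1\le\mu\le\lambda$, and let $f\in C_c^\infty(B(0,D))$ satisfy*

$$\|f\|_{L^1}\le K_0,\qquad |\hat f(\xi)|\le K_0e^{-\mu/K_0}\quad(|\xi|\le\lambda/2).$$

*Let $U(t)=\int_0^te^{s\Delta}f\,ds$ in $\mathbb R^N$. If $|x|\le D$ and $\operatorname{dist}(x,\operatorname{supp}f)\ge d>0$, then*

$$|\partial_x^\alpha\partial_t^kU(x,t)|\le C_\alpha e^{-c\mu}(2k)!\,(4/d)^{2k}\qquad(k\ge0,\ 0\le t\le T).$$

*The constants $c,C_\alpha>0$ depend on $K_0,d,D,T,N$, but not on $k,\lambda,\mu$.*

*Proof.* For complex $\zeta$ with $|\zeta-t|\le t/2$, we have $\operatorname{Re}\zeta\ge t/2$ and $\operatorname{Re}(1/\zeta)\ge2/(3t)$. The heat kernel and the Fourier representation give two bounds for $|\partial_x^\alpha e^{\zeta\Delta}f(x)|$, namely

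$$Ct^{-J}e^{-d^2/6t}\qquad\text{and}\qquad Ct^{-J}\big(e^{-\mu/K_0}+e^{-t\lambda^2/16}\big),$$

with $J=J(\alpha,N)$. Take their geometric mean, and use

$$\tfrac1{12}=\tfrac1{16}+\tfrac2{96},\qquad t^{-J}e^{-d^2/96t}\le C,\qquad \frac{d^2}{96t}+\frac{t\lambda^2}{32}\ge\frac{d\lambda}{28}.$$

This gives $|\partial_x^\alpha e^{\zeta\Delta}f(x)|\le Ce^{-c\mu}e^{-d^2/16t}$. By Cauchy's estimate,

$$|\partial_x^\alpha\partial_t^ke^{t\Delta}f(x)|\le Ce^{-c\mu}k!\,(2/t)^ke^{-d^2/16t}\le Ce^{-c\mu}\,2^kk!^2(4/d)^{2k}.$$

Since $2^kk!^2\le(2k)!$ and $\partial_tU=e^{t\Delta}f$, the lemma follows. ∎

**Theorem 3.2.** *Let $G\equiv1$, with $a$ as above. There are $F_\lambda\in C_c^\infty(\Omega)$ with $\|F_\lambda\|_{L^2}/\|\mathcal TF_\lambda\|\to\infty$ as $\lambda\to\infty$, such that for every $s>0$ and all large $\lambda$,*

$$\|F_\lambda\|_*\ge\frac{c\,\|F_\lambda\|_{L^2}}{L_1(\|F_\lambda\|_{L^2}/\|\mathcal TF_\lambda\|)},\qquad \|F_\lambda\|_{L^2}\ge\frac{c_s\|F_\lambda\|_{H^s}}{L_1(\|F_\lambda\|_{H^s}/\|\mathcal TF_\lambda\|)^s}.$$

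*Proof.* Let $F_\lambda=\phi(x)e^{-\lambda|x|^2}\cos(\lambda x_1)$, where $\phi\in C_c^\infty(B(0,D/3))$ equals $1$ near the origin. Then

$$\|F_\lambda\|_{L^2}\asymp\lambda^{-N/4},\qquad\|F_\lambda\|_{H^s}\le C_s\lambda^s\|F_\lambda\|_{L^2},\qquad\|F_\lambda\|_*\ge\frac{\|F_\lambda\|_{L^2}^2}{\|F_\lambda\|_{H^1}}\ge\frac c\lambda\|F_\lambda\|_{L^2}.$$

The formula for the Fourier transform of a Gaussian shows that Lemma 3.1 applies with $\mu=\lambda$.

Take $\chi\in C_c^\infty(B(0,D))$ equal to $1$ on $B(0,2D/3)$. Then $u-\chi U$ solves (1.1) with right-hand side $[\Delta,\chi]U=O(e^{-c\lambda})$. As $\chi U$ vanishes near $\partial\Omega$, the energy estimate gives $\|\mathcal TF_\lambda\|\le Ce^{-c\lambda}$. Both logarithms in the statement are therefore at least $c\lambda$. ∎

The next theorem shows that the iterated logarithms are necessary. In the construction, the heat produced in one spherical shell is cancelled in the next by a much smaller source that oscillates much faster.

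**Theorem 3.3.** *Let $a$ be as above, let $m\ge1$, and suppose $8(m+2)\rho\le D$. There is $G\in C^\infty(\overline\Omega\times[0,T])$ satisfying Assumption 1 with this $\rho$, with*

$$G(\cdot,0)=1,\qquad \tfrac12\le G\le\tfrac32,$$

*and there are $F_n\in C_c^\infty(\Omega)$ tending to zero in $C^\infty(\overline\Omega)$, such that*

$$\|F_n\|_*\,L_m\big(1/\|\mathcal TF_n\|\big)^\alpha\longrightarrow\infty\qquad\text{for every }\alpha>0 .$$

*Proof.* *Step 1: the sources.* Put $d=4\rho$, so that $(2m+4)d\le D$. For $n\ge1$ and $0\le j\le m$, let $I_{n,j}$ be the open interval with centre $r_{n,j}=(2j+1+2^{-n})d$ and half-length $2^{-n-2}d$. These intervals are pairwise disjoint, and

$$I_{n,j}\subset\big((2j+1)d,(2j+2)d\big).$$

Fix $\phi_{n,j}\in C_c^\infty(I_{n,j})$ of Gevrey class 2 and equal to $1$ near $r_{n,j}$.

Now fix $n$ and omit it from $r_{n,j}$ and $\phi_{n,j}$. Let $\lambda_0$ be large, to be chosen in terms of $n$. The constants $C_n,c_n$ below do not depend on $\lambda_0$. For $0\le j\le m$, define

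$$\lambda_{j+1}=\exp(\lambda_j^{1/4}),\qquad \epsilon_0=1,\qquad \epsilon_{j+1}=\exp(-\lambda_j^{1/3}),$$

$$f_j(x)=\phi_j(|x|)\cos\big(\lambda_j(|x|-r_j)\big),\qquad F=\sum_{j=0}^m\epsilon_jf_j .$$

In polar coordinates, $\hat f_j(\xi)$ is an integral over directions $\vartheta$ of values of the Fourier transform of $\phi_j(s)s^{N-1}$ at the points $\vartheta\cdot\xi\pm\lambda_j$. This function of $s$ is compactly supported and of Gevrey class 2. Hence

$$|\hat f_j(\xi)|\le C_ne^{-c_n\sqrt{\lambda_j}}\qquad(|\xi|\le\lambda_j/2).$$

So Lemma 3.1 applies to $U_j=\int_0^te^{s\Delta}f_j\,ds$ with $\mu=\sqrt{\lambda_j}$.

*Step 2: the known factor.* For $1\le j\le m$, choose a radial cutoff $\chi_j$ equal to $1$ for $|x|\le r_j$ and to $0$ for $|x|\ge r_j+1/\lambda_j$, with derivatives of order $i$ bounded by $C_i\lambda_j^i$. For large $\lambda_0$, we have $F=\epsilon_jf_j$ and $f_j\ge\cos1>1/2$ on $\operatorname{supp}\nabla\chi_j$.

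Choose also a fixed $\chi_{m+1}\in C_c^\infty(B(0,D))$ equal to $1$ for $|x|\le(2m+3)d$. For $0\le j\le m$ we then have $\chi_{j+1}f_j=f_j$, and $\operatorname{supp}\nabla\chi_{j+1}$ is at distance at least $d$ from $\operatorname{supp}f_j$. Set

$$\tilde u=\sum_{j=0}^m\epsilon_j\chi_{j+1}U_j,\qquad G_n=-\sum_{j=1}^m\frac{\epsilon_{j-1}[\Delta,\chi_j]U_{j-1}}{\epsilon_jf_j},$$

where the $j$-th term of $G_n$ is zero outside $\operatorname{supp}\nabla\chi_j$. Direct computation gives

$$(\partial_t-\Delta)\tilde u=F(1+G_n)-\epsilon_m[\Delta,\chi_{m+1}]U_m.\tag{3.1}$$

We have $G_n(\cdot,0)=0$. By Lemma 3.1 and $4/d=1/\rho$,

$$\|\partial_t^kG_n(\cdot,t)\|_{C^n(\overline\Omega)}\le C_n(2k)!\rho^{-2k}\sum_{j=0}^{m-1}\exp\Big((n+2)\lambda_j^{1/4}+\lambda_j^{1/3}-c_n\lambda_j^{1/2}\Big).$$

For large $\lambda_0$, this is at most $2^{-n-1}(2k)!\rho^{-2k}$ for all $k$ simultaneously. With such a choice for every $n$, the function

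$$G=1+\sum_{n\ge1}G_n$$

has all the stated properties. Different values of $n$ use disjoint shells, so $FG=F(1+G_n)$.

*Step 3: the measurement.* The function $\tilde u$ is supported in $B(0,D)$ and vanishes at $t=0$. By (3.1), Lemma 3.1 and the energy estimate,

$$\|\mathcal TF\|\le C_ne^{-c_n\sqrt{\lambda_m}}\le1/\lambda_{m+1}$$

for large $\lambda_0$. These constants do not depend on the choices made for other values of $n$. Testing against $f_0$ gives

$$\|F\|_*\ge\|f_0\|_{L^2}^2/\|f_0\|_{H^1}\ge c_n/\lambda_0.$$

Also $\|F\|_{C^n}\le C_n\lambda_0^n$, because $\epsilon_j\lambda_j^n\le1$ for $j\ge1$.

Put $F_n=\lambda_0^{-n-1}F$, so that $\|F_n\|_{C^n}\le1/n$ for large $\lambda_0$. Since $\log(\lambda_{j+1}^{1/5})=\frac15\lambda_j^{1/4}\ge\lambda_j^{1/5}$, induction gives $L_m(\lambda_{m+1})\ge\lambda_1^{1/5}$. Therefore

$$\|F_n\|_*\,L_m\big(1/\|\mathcal TF_n\|\big)^{1/n}\ge c_n\lambda_0^{-n-2}\exp\Big(\frac{\lambda_0^{1/4}}{5n}\Big).$$

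We choose $\lambda_0$ so large that the right-hand side is at least $n$. Since $L_m\ge1$, the theorem follows. ∎

**Corollary 3.4.** *Suppose $a\equiv1$ on a ball of radius $D$ compactly contained in $\Omega$, and let $\Gamma$ and $T$ be arbitrary. Let $m(\rho)$ be the least $m\ge1$ such that (2.9) holds, with a constant depending on $G$, for every $G$ satisfying Assumption 1 with radius $\rho$. Then*

$$\frac{D}{8\rho}-2\le m(\rho)\le\kappa\Big(1+\frac1\rho\Big),\qquad\text{and}\qquad m(\rho)=1\ \text{ for }\rho\ge\rho_* .$$

*Proof.* The upper bounds are Theorem 2.5. Theorem 3.3 excludes every $m\le D/(8\rho)-2$. ∎

## 4. Conclusions

Under Assumption 1, the small-time, $\gamma$-dependent estimate of [1] is replaced by a conditional stability estimate for the inverse problem itself. It holds for every observation patch and every observation time. A single logarithm suffices when the Gevrey radius $\rho$ is large. When $a\equiv1$ on a ball, its exponent is optimal, and the number of logarithms needed in the worst case grows like $1/\rho$ as $\rho\to0$.

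The proofs use a smooth boundary and Lipschitz dependence of $G$ on $x$. The constant in the single-logarithm estimate comes from a compactness argument and is not explicit. We have not determined the best values of $\rho_*$ and $\kappa$.
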